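# Optimal path attribution for tree ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree's prediction can be explained from its decision path, which is cheap but inconsistent, or by SHAP values, whose computation takes a pass over the whole tree. Here we ask how close to SHAP any method can get from the decision path, and how many more paths it takes to get closer. For independent features the first question has an exact answer. On every tree with $M$ features, the average of the path attribution and the equal split has mean squared error exactly $\frac14(1-\frac1M)$ times the output variance. No method based on the decision path has a better worst case. Further paths help little until their number $k$ is comparable to the depth $D$: the best worst-case relative error is $1/(4+\Theta(k/D))$, from two paths up to exponentially many. The upper bound uses a sampler whose cost does not depend on the number of leaves or features. With one random path per tree, it explains a boosted ensemble with learning rate $\eta$ to within $O(\eta D)$ times the label variance.

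## 1 Introduction

The cost of a feature attribution method often decides whether it is used. For a tree with depth $D$ and $L$ leaves, the path attribution of Saabas (2014) takes $O(D)$ time, like the prediction itself. Lundberg & Lee (2017) showed that it is inconsistent, and replaced it by SHAP values computed in $O(LD^2)$ time. Path attributions survive as a fast approximation to SHAP, but we know of no error guarantee for this use.

Later work has made SHAP values cheaper. The exact cost is now $O(LD)$ (Karczmarz et al., 2022; Yu et al., 2022), and quadrature lowers the cost per leaf further (Li et al., 2026a; Wettenstein et al., 2026; Mohammadi et al., 2026). All of these algorithms visit every leaf. Model-agnostic samplers reach squared error $\varepsilon$ on bounded games with $O(M/\varepsilon)$ evaluations, where $M$ is the number of features (Li et al., 2026b). The method of Campbell et al. (2022) stays on the decision path, but computes the Shapley values of a different game.

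Here we determine how well SHAP values can be recovered from any given number of paths. For independent features, one path leaves a quarter of the output variance as error in the worst case. So do $o(D)$ paths, however they are chosen. For small $\varepsilon$, relative error $\varepsilon$ takes $\Theta(D/\varepsilon)$ paths in a deep tree, whatever the size of $M$.

Section 2 computes the error of standard path attributions. Section 3 derives an optimal path method. Section 4 presents Walk SHAP, which uses additional random paths, and Section 5 proves the matching lower bounds.

## 2 Path attributions are SHAP values plus uncorrelated noise

Consider a binary tree $f$ with threshold splits. An internal node $v$ splits on feature $d_v$. Every node stores a positive cover and the cover-weighted mean $m_v$ of the leaves below it. The mean at the root is $\bar f$.

Following Lundberg & Lee (2017), let $f_x(S)$ be the expected leaf value of a descent that follows $x$ at splits on features in $S$, and elsewhere picks a child in proportion to its cover. The SHAP vector $\phi(x)\in\mathbb R^M$ is the Shapley value of this game.

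Let $h_v(x)=m_w-m_v$ if $x$ passes from $v$ to its child $w$, and $h_v(x)=0$ if $x$ does not reach $v$. The *path attribution* and the *equal split* are

$$p_i(x)=\sum_{v:\,d_v=i}h_v(x),\qquad \bar p_i(x)=\frac{f(x)-\bar f}{M}.$$

Each of $\phi$, $p$ and $\bar p$ is locally accurate, meaning that its entries sum to $f(x)-\bar f$. For an ensemble, each is summed over the trees.

We say the features are *independent* if $x$ has a product distribution and the covers are the node probabilities under it. Then $f_x(S)=E[f\mid x_S]$. *Fair bits* are independent features uniform on $\{-1,1\}$. We write $V=\operatorname{Var}f(x)$, use $|\cdot|$ for Euclidean length, and put $\langle a,b\rangle=E[a(x)\cdot b(x)]$ and $\|a\|^2=\langle a,a\rangle$.

Table 1 shows a small example. The error $p-\phi$ is never zero, but its inner product with $\phi$ averages to zero.

| $x$ | $p$ | $\phi$ | $\phi\cdot(p-\phi)$ |
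|---|---|---|---|
| $(1,1)$ | $(2,4)$ | $(3,3)$ | $0$ |
| $(1,-1)$ | $(2,-4)$ | $(1,-3)$ | $4$ |
| $(-1,1)$ | $(-2,0)$ | $(-3,1)$ | $-4$ |
| $(-1,-1)$ | $(-2,0)$ | $(-1,-1)$ | $0$ |

*Table 1. A tree on two fair bits, with $x_1$ at the root, that outputs 8 when both bits are 1 and 0 otherwise.*

To prove this in general we use the decomposition of Hoeffding (1948). A square-integrable function of independent features is a unique sum $f=\sum_U f_U$, where $f_U$ depends only on $x_U$ and averages to zero over each $x_i$ with $i\in U$. Components with different index sets are orthogonal. Since $E[f\mid x_S]=\sum_{U\subseteq S}f_U$, we have the known formula (see Hiabu et al., 2023)

$$\phi_i=\sum_{U\ni i}\frac{f_U}{|U|}.\tag{1}$$

**Theorem 1.** *For every tree ensemble with independent features, $\langle\phi,p-\phi\rangle=0$. For a single tree, also $\|p\|^2=V$ and*

$$\|p-\phi\|^2=\sum_{U\ne\emptyset}\Big(1-\frac1{|U|}\Big)E f_U^2 .$$

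*Proof.* Let $d_v=i$. The inputs reaching $v$ form a box, so $h_v$ is a function of $x_i$ times an indicator that depends on the other features. The first factor has mean zero, because $m_v$ is the weighted mean of its children. Hence $E[p_i\mid x_{-i}]=0$, and the component $(p_i)_U$ vanishes unless $i\in U$. Local accuracy then gives $\sum_{i\in U}(p_i)_U=f_U$ for $U\neq\emptyset$. By (1),

$$\langle\phi,p\rangle=\sum_{U\neq\emptyset}\sum_{i\in U}\frac{E[f_U\,(p_i)_U]}{|U|}=\sum_{U\neq\emptyset}\frac{Ef_U^2}{|U|}=\|\phi\|^2 .$$

Within one tree the $h_v$ are orthogonal: they have mean zero, and of any two, one is constant on the support of the other. So $\|p\|^2=\sum_vEh_v^2=V$, and $\|p-\phi\|^2=V-\|\phi\|^2$. ∎

Reordering the splits changes $p$, which is the source of the inconsistency found by Lundberg & Lee. Theorem 1 shows that it never changes the distance from $p$ to SHAP. The squared distance is at most $(1-1/M)V$, with equality for the parity of $M$ fair bits.

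The closest earlier result we know is a least-squares description of the Shapley value by Stern & Tettenhorst (2019). Their projection acts on the coalitions of one game, while ours acts on attributions as functions of the input.

## 3 The midpoint rule is an optimal path method

**Definition 1.** The **midpoint rule** is the attribution $\mu=\frac12(p+\bar p)$.

It is locally accurate, and takes $O(D)$ time per tree when $\bar p$ is stored as one number.

**Theorem 2.** *Suppose the features are independent.*

*(a) For every ensemble, $\|\mu-\phi\|^2=\frac14\|p-\bar p\|^2$. For every single tree,*

$$\|\mu-\phi\|^2=\frac14\Big(1-\frac1M\Big)V.\tag{2}$$

*(b) For every $M\ge2$ there is a tree $f$ on $M$ fair bits for which every attribution that is constant on leaves has at least the error (2). Every method that sees only $x$ and its decision path has at least this error on $f$ or on $-f$.*

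The first claim in (b) allows unlimited preprocessing, with an arbitrary vector stored at each leaf.

*Proof.* (a) The entries of $p-\phi$ sum to zero, so $\langle\bar p,p-\phi\rangle=0$. With Theorem 1, this shows that $p-\phi$ and $\phi-\bar p$ are orthogonal. Their sum $p-\bar p$ and their difference $2(\mu-\phi)$ therefore have the same norm. For a single tree, $\|p\|^2=V$ and $\langle p,\bar p\rangle=\|\bar p\|^2=V/M$, which gives (2).

(b) The tree reads $x_1,\dots,x_{M-1}$. If their product is $-1$ it outputs $0$. Otherwise it reads and outputs $x_M$. Thus $f=\frac12x_M+\frac12x_1\cdots x_M$ and $V=\frac12$. When the product is $-1$, Equation (1) gives

$$\phi=\tfrac12x_M\big(e_M-\tfrac1M\mathbf 1\big),\qquad |\phi|^2=\tfrac14\big(1-\tfrac1M\big),$$

where $e_i$ is a coordinate vector and $\mathbf 1$ is the all-ones vector. This event has probability $\frac12=V$. On it the leaf does not reveal $x_M$, so the best constant for the leaf is zero. This proves the first claim.

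On the same event, every node on the path and every child of such a node has mean zero. The method therefore cannot distinguish $f$ from $-f$, whose SHAP vector is $-\phi$. Its squared error, averaged over the two trees, is at least $|\phi|^2$. ∎

The worst-case error of standard path attributions is thus exactly four times the optimum. Part (a) also lets one evaluate the error of $\mu$ on any ensemble without computing a SHAP value.

The midpoint rule keeps the ordering of the entries of $p$, and it is not closer to SHAP on every model. If $p\ne\bar p$, put $\lambda_*=\|\phi-\bar p\|^2/\|p-\bar p\|^2$. The same orthogonality gives

$$\|\bar p+\lambda(p-\bar p)-\phi\|^2=\big(\lambda^2+(1-2\lambda)\lambda_*\big)\|p-\bar p\|^2 .$$

The best weight is $\lambda_*$, which is near 1 for nearly additive trees. The weight $\frac12$ is the one at which this unknown cancels.

The result carries over to gain, the dataset-level path method. The gain of feature $i$ is $\sum_{d_v=i}Eh_v^2=E[p_i(f-\bar f)]$, as in Li et al. (2019). Its Shapley share of the variance is $\sum_{U\ni i}Ef_U^2/|U|=E[\phi_i(f-\bar f)]$ (Owen, 2014). By (2) and Cauchy–Schwarz, the vector of Shapley shares lies within distance $\frac V2\sqrt{1-1/M}$ of the average of the gain vector and $\frac VM\mathbf 1$. No function of the gains has a better worst case. Indeed $x_M$ and $x_1\cdots x_M$, read in index order, have the same gains, and their Shapley shares are $\sqrt{1-1/M}$ apart.

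Independence is needed for (2). Take two uniform signs that disagree with probability $\theta$, and a tree that reads $x_1$, then $x_2$, and outputs the indicator of disagreement. On agreeing inputs $p=(0,-\theta)$ and $\phi=(-\frac14,\frac14-\theta)$, while $V<\theta$.

## 4 Walk SHAP: SHAP values from a few random paths

To improve on the midpoint rule, a method has to leave the decision path.

**Definition 2.** A **walk** descends from the root to a leaf. At each node it sees the split and the covers and means of both children, and chooses a child. A method is given $x$, $M$ and $D$, and may steer its walks randomly and adaptively. Let $R_k(D)$ be the infimum of the $r$ for which some method with $k$ walks satisfies $E|\hat\phi(x)-\phi(x)|^2\le rV$ on every tree of depth at most $D$, with any number of independent features. Define $R_k^{\rm bit}(D)\le R_k(D)$ in the same way for fair bits.

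**Theorem 3.** *For each $\delta\in(0,1)$ there are $C$ and $D_0$ such that, for $D\ge D_0$ and $1\le k\le2^{(1-\delta)D}$,*

$$4+\frac{k-1}{\pi^2D}\;\le\;\frac1{R_k(D)}\;\le\;\frac1{R^{\rm bit}_k(D)}\;\le\;4+\frac{Ck}{D}.$$

*The first inequality holds for all $k$ and $D$. If $k/D\to\infty$ and $\log k=o(D)$, then*

$$R_k^{\rm bit}(D)=(1+o(1))\,D/k.$$

The range of $k$ is nearly the largest possible, since $2^D$ walks read the whole tree. This section gives the algorithms, and Section 5 completes the proof.

### 4.1 An unbiased estimate in $O(D)$ time

Let $G(t_1,\dots,t_M)=Ef_x(S)$, where $S$ contains each $i$ independently with probability $t_i$. Owen (1972) showed that

$$\phi_i(x)=\int_0^1\partial_iG(t,\dots,t)\,dt.\tag{3}$$

Algorithm 1 samples this integral. Its Bernoulli weights appear in Lin et al. (2022), and its distribution of $t$ is the continuous form of the one in Li & Yu (2024) and Li et al. (2026b). The tree allows two savings. One walk replaces an evaluation of $f_x(S)$, and only features met on the walk receive a weight. The second turns $M$ into $D$, in the spirit of the influence bound of O'Donnell & Servedio (2007).

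```
Algorithm 1  Walk SHAP
  draw t with density 1/(π sqrt(t(1-t))) on (0,1)
  v = root;  A = {}
  while v is internal:
      i = d_v
      if i is not in A: draw b_i ~ Bernoulli(t) and add i to A
      if b_i = 1: v = the child that x selects
      else:       v = a child drawn in proportion to cover
  return Z, where Z_i = 0 for i outside A, and for i in A
      Z_i = π (m_v - m_root) (b_i - t) / sqrt(t(1-t))
```

**Lemma 4.** *For arbitrary covers and every $x$, $EZ=\phi(x)$ and $E|Z|^2\le\pi^2D\rho^2$, where $\rho$ is the largest distance of a leaf value from $\bar f$. For independent features and random $x$, $E|Z|^2\le\pi^2DV$.*

*Proof.* Imagine all $M$ bits drawn in advance. Let $S=\{i:b_i=1\}$, and let $Y$ be the value of the final leaf. Given $t$ and $S$, the mean of $Y$ is $f_x(S)$, so

$$\partial_iG(t,\dots,t)=E\Big[\frac{b_i-t}{t(1-t)}(Y-\bar f)\,\Big|\,t\Big].$$

If the path to a leaf avoids feature $i$, the probability of ending there does not depend on $b_i$. Such leaves contribute zero, so we may insert the indicator of $i\in A$. Now (3) gives $EZ=\phi(x)$.

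For the same reason, the event $i\in A$ is independent of $b_i$ given $t$. Since $(b_i-t)^2/(t(1-t))$ has conditional mean 1, we get $E|Z|^2\le\pi^2\rho^2E|A|\le\pi^2D\rho^2$.

For independent features and random $x$, the final leaf has the cover distribution whatever $t$ and $S$ are. It is therefore independent of them, and $E|Z|^2=\pi^2E[\,|A|(Y-\bar f)^2]\le\pi^2DV$. ∎

For $k\ge2$, spend one walk on $\mu$ and average $k-1$ independent copies of $Z$ to get $\bar Z$. Since $\bar Z$ is unbiased given $x$, the cross term vanishes in

$$E|w\mu+(1-w)\bar Z-\phi|^2\le\Big(\frac{w^2}4+(1-w)^2\frac{\pi^2D}{k-1}\Big)V .$$

The minimum over $w$ is $V/(4+\frac{k-1}{\pi^2D})$. Together with Theorem 2 for $k=1$, this proves the first inequality of Theorem 3. Local accuracy can be restored by adding a constant to all entries. This projects onto a hyperplane containing $\phi(x)$, so the error cannot grow.

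### 4.2 Explaining a boosted ensemble in $O(TD)$ time

In an ensemble of $T$ trees, the sampling errors of different trees average out.

**Corollary 5.** *Consider squared-loss boosting of a label $y$ on a training distribution with independent features, starting from $Ey$. Suppose each tree has depth at most $D$ and outputs $\eta\in(0,1]$ times the mean residual in each leaf. Running Algorithm 1 once per tree and summing gives an unbiased estimate with*

$$E|\hat\phi-\phi|^2\le\pi^2D\,\frac{\eta}{2-\eta}\operatorname{Var}y .$$

*Proof.* Tree $f^{(j)}$ is $\eta$ times an orthogonal projection of the residual, so it lowers the mean squared residual by $(2/\eta-1)E[(f^{(j)})^2]$. Hence $\sum_j\operatorname{Var}f^{(j)}\le\frac\eta{2-\eta}\operatorname{Var}y$. Given $x$, the errors of the walks are independent with mean zero, so their second moments add. Lemma 4 finishes the proof. ∎

The bound tends to zero with $\eta$, for any number of trees and any choice of splits. Decision paths admit no such bound. If the label is the function in Theorem 2(b) and every round uses its splits, all the trees are multiples of that one, and its lower bound applies. For dependent features, Lemma 4 still bounds the error of the walks at every $x$ by $\pi^2D\sum_j\rho_j^2$, where $\rho_j$ is the value of $\rho$ for tree $j$.

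### 4.3 Using node means to reach the optimal constant

For fair bits no feature repeats on a path, and $h_v(x)=c_v1_v(x)x_{d_v}$. Here $1_v$ indicates reaching $v$, and $c_v$ is visible at $v$. Let $x'=x\circ z$ be the coordinatewise product of $x$ with independent signs $z_i$ of mean $t_i$. Then

$$G=\bar f+\sum_vc_v\,t_{d_v}x_{d_v}\,E1_v(x').$$

Differentiating at $t_1=\dots=t_M=t$ gives $\partial_iG=E[\alpha_i+\beta_i]$, where

$$\alpha_i=\sum_{v:\,d_v=i}c_v1_v(x')x_i,\qquad \beta_i=\frac{tz_i}{1+tz_i}\sum_{v\text{ below a split on }i}c_v1_v(x')x_{d_v}.$$

Both vectors are computed from one walk along $x'$.

For random $x$, the point $x'$ is uniform and independent of $z$. Given $z$, the terms $c_v1_v(x')x_{d_v}=z_{d_v}h_v(x')$ are therefore orthogonal. Since $E(1+tz_i)^{-2}=1/(1-t^2)$,

$$E|\alpha|^2=V,\qquad E|\beta|^2\le\frac{t^2DV}{1-t^2}.$$

So $E|\alpha+\beta|^2\le w(t)^2V$, where $w(t)=1+t\sqrt{D/(1-t^2)}$ has integral $W=1+\sqrt D$ over $(0,1)$. Draw $t$ with density $w/W$ and return $(W/w(t))(\alpha+\beta)$. By (3) this is unbiased, and its second moment is at most $W^2V$. Averaging $k$ copies gives

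$$R_k^{\rm bit}(D)\le(1+\sqrt D)^2/k.\tag{4}$$

## 5 No method makes much better use of its paths

Put $n=D-1$. Consider the complete tree that reads $D$ fair bits in order and outputs

$$f(x)=x_D\,s(x_1,\dots,x_n).$$

All internal nodes have mean zero, so a walk reveals just one value $s(u)$.

We draw $s$ at random, as a linear function of a standard Gaussian vector $\omega$. Fix $x$ and the method's random seed. Our distributions are invariant under $s\mapsto x_Ds(x_{1:n}\circ\,\cdot\,)$, so we may take $x=\mathbf 1$. Write $P_t$ and $E_t$ for independent signs $u_1,\dots,u_n$ of mean $t$. Equation (3) becomes

$$\phi_i=\int_0^1\frac t{1-t^2}\,E_t[(u_i-t)s(u)]\,dt,\qquad i\le n.\tag{5}$$

Let $\mathcal T$ be the record of the walks and $Q$ the set of at most $k$ points examined. No estimate has smaller error than the conditional mean, so

$$R_k^{\rm bit}(D)\cdot EV\;\ge\;\inf E\sum_{i\le n}\operatorname{Var}(\phi_i\mid\mathcal T),\tag{6}$$

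where the infimum is over deterministic ways of choosing the points. Each point is determined by the earlier answers. Hence, given $\mathcal T$, the component of $\omega$ in the directions that leave $s$ unchanged on $Q$ is still standard Gaussian.

### 5.1 The error stays at one quarter for $o(D)$ paths

Take $s(u)=\omega\cdot u$. Then $EV=n$ and $\phi_i=\omega_i/2$. The conditional covariance of $\omega$ is a projection of rank at least $n-k$, so

$$R_k^{\rm bit}(D)\ge\frac14\Big(1-\frac kn\Big).\tag{7}$$

Sharing nodes between walks does not avoid this bound. Take $n=\lfloor D/2\rfloor$ instead, and fill the depth with splits on irrelevant bits just above the last level. Each new value of $s$ then costs $\Omega(D)$ new nodes, so improving on $\frac14$ by a constant takes $\Omega(D^2)$ nodes.

Nor does it help to replace SHAP by the average over another fixed distribution of feature orderings, which is also consistent (Weber, 1988). Some feature precedes the other $n$ features with probabilities $q_i$ averaging at least $\frac12$. Put it last in the tree. Feature $i$ then receives $q_i\omega_i$, and the conditional variances sum to at least $\sum q_i^2-k\ge n/4-k$.

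### 5.2 The error then falls no faster than $D/k$

A linear $s$ can be learned from $n$ walks, so we now hide it under noise. Let $\gamma_1,\dots,\gamma_n$ be directions for $\omega$, determined by $\mathcal T$, that leave $s$ unchanged on $Q$. Gaussian integration by parts gives $\operatorname{Cov}(\phi_i,\gamma_i\cdot\omega\mid\mathcal T)=E[\partial_{\gamma_i}\phi_i\mid\mathcal T]$. Cauchy–Schwarz then gives a Cramér–Rao type bound:

$$\sum_i\operatorname{Var}(\phi_i\mid\mathcal T)\ge\frac{\big(\sum_iE[\partial_{\gamma_i}\phi_i\mid\mathcal T]\big)^2}{\sum_i|\gamma_i|^2}.\tag{8}$$

Fix $a>0$ and an integer $J\ge0$. Let

$$s(u)=\xi_u+\sqrt a\sum_{j=0}^Jn^{-j-1/2}\,A_j\cdot u^{\otimes(2j+1)},$$

where the $\xi_u$ and the entries of the tensors $A_j$ are the coordinates of $\omega$. Then $EV=1+(J+1)a$.

Let $\kappa(t)=\sum_{j\le J}\kappa_jt^{2j}$ be the Taylor polynomial of $(1-t^2)^{-1/2}$. Its coefficients lie in $(0,1]$, and $\kappa(t)^2(1-t^2)\le1$ on $[-1,1]$. With $\bar u=\frac1n\sum_iu_i$, put

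$$g_i(u)=\kappa(\bar u)(u_i-\bar u),\qquad\text{so that}\qquad\sum_ig_i(u)^2=n\kappa(\bar u)^2(1-\bar u^2)\le n.$$

Define $\gamma_i$ in two parts.

- Move each $A_j$ by $a^{-1/2}\kappa_jn^{1/2-j}\,\mathbf 1^{\otimes2j}\otimes(e_i-\frac1n\mathbf 1)$. Each move has squared length at most $n/a$, and together they add $g_i$ to $s$.
- Move $\xi_u$ by $-g_i(u)$ for each $u\in Q$.

Thus $\gamma_i$ adds $g_i$ to $s$ outside $Q$ and nothing on $Q$, and

$$\sum_i|\gamma_i|^2\le(J+1)n^2/a+kn.\tag{9}$$

Since $\sum_i(u_i-t)(u_i-\bar u)=n(1-\bar u^2)$, Equation (5) gives

$$\sum_i\partial_{\gamma_i}\phi_i=n\int_0^1\frac t{1-t^2}\,E_t\big[1_{u\notin Q}\,\kappa(\bar u)(1-\bar u^2)\big]\,dt.\tag{10}$$

Fix $\tau\in(0,1)$. For $t\le\tau$ we have $P_t(Q)\le\epsilon:=k(\frac{1+\tau}2)^n$. Also $0\le\kappa(\bar u)(1-\bar u^2)\le1$. So (10) is at least $nI$, where

$$I=\int_0^\tau\frac t{1-t^2}\Big(E_t[\kappa(\bar u)(1-\bar u^2)]-\epsilon\Big)dt .$$

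If $n\to\infty$ and $\epsilon\to0$, the law of large numbers and bounded convergence give $I\to\int_0^\tau t\kappa(t)\,dt$. Whenever $I\ge0$, combining (6), (8) and (9) gives

$$R_k^{\rm bit}(D)\ge\frac{I^2}{\big(1+(J+1)a\big)\big((J+1)/a+k/n\big)}.\tag{11}$$

*End of the proof of Theorem 3.* If $k\le n/2$, then (7) gives $1/R_k^{\rm bit}\le4+8k/n$.

If $n/2<k\le2^{(1-\delta)D}$, take $J=0$, $a=1$ and $\tau=2^{\delta/2}-1$. Then $\epsilon\le2^{1-\delta D/2}$, so $I\ge\tau^2/4$ for large $D$. By (11),

$$1/R_k^{\rm bit}\le32\tau^{-4}(1+k/n)\le96\tau^{-4}k/n.$$

Since $n\ge D/2$, the constant $C=192\tau^{-4}$ covers both cases.

Finally suppose $k/D\to\infty$ and $\log k=o(D)$. Then $\epsilon\to0$ for every fixed $\tau$, so

$$\liminf\frac kDR_k^{\rm bit}(D)\ge\frac{\big(\int_0^\tau t\kappa(t)\,dt\big)^2}{1+(J+1)a}.$$

Let $a\to0$, then $J\to\infty$ and $\tau\to1$. The right side tends to $\big(\int_0^1t(1-t^2)^{-1/2}dt\big)^2=1$, which matches (4). ∎

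### 5.3 Bounded leaf values do not change the rate

Without independence, Lemma 4 gives error $\pi^2D\rho^2/k$ at every input. This is also optimal up to a constant.

**Proposition 6.** *For large $D$ and $D\le k\le2^{D/20}$, every method with $k$ walks has mean squared error at least $(D-1)/(288k)$ at some input of some depth-$D$ tree with $\rho\le1$.*

*Proof.* Take $J=0$, $a=1$ and $f=x_D\sin s$, and let each walk reveal $s(u)$ itself. With the same directions, (10) becomes $\sum_{u\notin Q}\nu(u)\cos s(u)$, where

$$\nu(u)=n(1-\bar u^2)\int_0^1\frac{t\,P_t(u)}{1-t^2}\,dt\ge0 .$$

Since $nE_t(1-\bar u^2)=(n-1)(1-t^2)$, the total mass of $\nu$ is $(n-1)/2$. Splitting the integral at $t=0.9$ shows that $\nu(Q)\le0.095(n-1)+O(nk\,0.95^n)$, and the last term is $o(n)$.

Each $s(u)$ has variance 2, so $E\cos s(u)=1/e$. The expected sum is therefore at least $(\frac1{2e}-0.095)(n-1)-o(n)$, which exceeds $n/12$ for large $n$. By (8), (9) and Jensen's inequality, the average error is at least $(n/12)^2/(n^2+kn)\ge n/(288k)$. ∎

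## 6 Conclusion

For independent features, the decision path determines a tree's SHAP values up to a quarter of its output variance, and a simple average attains this limit. Improving on it by a constant takes on the order of $D$ paths, after which the error falls as $D/k$. In a boosted ensemble with a small learning rate, the trees themselves supply the averaging, and one random path per tree is enough.

These are theoretical guarantees, and we have not measured the methods on trained models. Our lower bounds for several paths assume that nodes store only covers and means. The exact error when $k$ is a fixed multiple of $D$, and the sharp constant beyond fair bits, remain to be found.

## References

Campbell, T. W., Roder, H., Georgantas, R. W., and Roder, J. (2022). Exact Shapley values for local and model-true explanations of decision tree ensembles. arXiv:2112.10592.

Hiabu, M., Meyer, J. T., and Wright, M. N. (2023). Unifying local and global model explanations by functional decomposition of low dimensional structures. *AISTATS*.

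Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19.

Karczmarz, A., Michalak, T., Mukherjee, A., Sankowski, P., and Wygocki, P. (2022). Improved feature importance computation for tree models based on the Banzhaf value. *UAI*.

Li, W. and Yu, Y. (2024). One sample fits all: Approximating all probabilistic values simultaneously and efficiently. *NeurIPS*.

Li, W., Yu, Y., and Low, B. K. H. (2026a). TreeGrad-Ranker: Feature ranking via $O(L)$-time gradients for decision trees. arXiv:2602.11623.

Li, W., Yu, Y., and Low, B. K. H. (2026b). Adalina: Adaptive linear approximation for the Shapley value and beyond. arXiv:2604.08438.

Li, X., Wang, Y., Basu, S., Kumbier, K., and Yu, B. (2019). A debiased MDI feature importance measure for random forests. *NeurIPS*.

Lin, J. et al. (2022). Measuring the effect of training data on deep learning predictions via randomized experiments. *ICML*.

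Lundberg, S. M. and Lee, S.-I. (2017). Consistent feature attribution for tree ensembles. arXiv:1706.06060.

Mohammadi, M., Reznikov, G., Sinitcyn, P., Muandet, K., and Chau, S. L. (2026). QuadraSHAP: $\epsilon$-exact Shapley values for product games in logarithmic parallel time. arXiv:2605.05870.

O'Donnell, R. and Servedio, R. A. (2007). Learning monotone decision trees in polynomial time. *SIAM Journal on Computing* 37.

Owen, A. B. (2014). Sobol' indices and Shapley value. *SIAM/ASA Journal on Uncertainty Quantification* 2.

Owen, G. (1972). Multilinear extensions of games. *Management Science* 18.

Saabas, A. (2014). Interpreting random forests. Blog post.

Stern, A. and Tettenhorst, A. (2019). Hodge decomposition and the Shapley value of a cooperative game. arXiv:1709.08318.

Weber, R. J. (1988). Probabilistic values for games. In *The Shapley Value*, Cambridge University Press.

Wettenstein, R., Mitchell, R., and Yu, P. (2026). Quadrature-TreeSHAP: Depth-independent TreeSHAP and Shapley interactions. arXiv:2605.04497.

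Yu, P., Xu, C., Bifet, A., and Read, J. (2022). Linear TreeShap. *NeurIPS*.
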